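# Convergence of the central path without second order conditions for analytic semilinear elliptic control problems with a regular free boundary

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the logarithmic penalty for a semilinear elliptic control problem with a nonnegative distributed control and real analytic data. A stationary point is called regular if the gradient of its adjoint state does not vanish on the zero set of that state, boundary included. We assume no convexity, no second order condition and no isolatedness. We prove that every regular cluster point of penalized stationary points is the limit of an analytic central path, whose error has exact order $\varepsilon^a|\log\varepsilon|^b$ with rational $a,b$. If all global solutions are regular, then the sets of global solutions of the penalized problems converge, and they contain such a path. The proof rests on a complete asymptotic expansion in powers of $\sqrt\varepsilon$ and $\log\varepsilon$, which is shown to determine the function expanded.

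**Key-words:** Optimal control of PDE, central path, control constraints, asymptotic expansions, quasianalyticity.

## 1 Introduction

Interior point methods replace an inequality constraint by a barrier of weight $\varepsilon>0$ and follow the solutions of the penalized problems as $\varepsilon\downarrow0$. Two questions come first: do these solutions form a path, and does the path have a limit? In finite dimension the answer can be negative for smooth convex data [11]. For algebraic or analytic data, positive answers come from curve selection and o-minimality, and need no nondegeneracy of the limit [5, 12, 13].

For control constrained PDEs, path-following methods are analysed in [21, 22]. The work closest to ours is that of Bonnans and Silva [7], which extends the ODE results of [1]. For a semilinear equation they obtain a locally unique central path and the first term of its expansion, under strict complementarity and a second order sufficient condition. Without the latter condition they prove convergence of localized penalized solutions to a strict local solution, but not that these form a path. Other results for nonconvex problems identify cluster points as stationary points [3, 18].

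Here we answer both questions for the problem of [7] with the logarithmic barrier, with no second order condition and with possibly nonisolated solutions. We make two assumptions. The data are real analytic, and the adjoint state of the limit vanishes transversally, as in [7, Theorem 22(ii)]. The second assumption excludes free boundaries that are singular or meet the boundary of the domain. We show that finitely many analytic paths account for all nearby penalized stationary points, up to deformations at constant cost (Theorem 10). When every global solution satisfies the assumption, the sets of penalized global solutions converge (Theorem 12). We know of no earlier result of this kind for nonconvex control of PDEs.

The finite dimensional arguments do not apply directly, because the barrier creates a layer of width $\sqrt\varepsilon$ along the free boundary and the dependence on $\varepsilon$ is not subanalytic. An error bound would control the distance to the solution set, but not oscillations along it. Even an expansion to all orders is insufficient, since a term such as $e^{-1/\varepsilon}\sin(1/\varepsilon)$ could decide which of two branches is optimal. Our main analytic result, Proposition 9, excludes such terms. It gives an expansion with factorial bounds in a complex sector of opening larger than $\pi$ for $\sqrt\varepsilon$.

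Several tools come from elsewhere. The straightening of level sets is the partial hodograph method [15], used for nonanalytic nonlinearities in [8, 16]. Obtaining analyticity from auxiliary parameters is the device of [2]. Excluding oscillation by quasianalyticity of power-logarithmic expansions is Ilyashenko's approach to Dulac's problem [14]. The elimination argument of Theorem 5 follows [9], and Gevrey asymptotics serve a similar purpose in [10].

Section 2 states the problem and reduces it to finite dimension. Section 3 proves the expansion and the convergence theorems. Section 4 treats the nondegenerate case, describes which solutions are selected by the barrier, and computes the exponents in a degenerate case.

## 2 Problem statement and preliminary results

Throughout, $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded open set with real analytic boundary. The function $\phi:\mathbb R\to\mathbb R$ is real analytic, nondecreasing and Lipschitz. The functions $f,\bar y$ are real analytic near $\bar\Omega$, and $N>0$. We fix a finite $s>n$ and set $\mathcal Y^s:=W^{2,s}(\Omega)\cap W^{1,s}_0(\Omega)$. We write $H^\infty$ for spaces of bounded holomorphic functions, and $\asymp$ for two-sided bounds with positive constants.

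For $u\in L^2(\Omega)$, let $y_u$ and $q_u$ solve
$$-\Delta y+\phi(y)=f+u,\qquad N(-\Delta q+\phi'(y)q)=\bar y-y\quad\text{in }\Omega,\qquad y=q=0\ \text{ on }\partial\Omega. \tag{1}$$
The adjoint state of [7] is $p_u=-Nq_u$. The cost
$$J_0(u):=\tfrac12\|y_u-\bar y\|_2^2+\tfrac N2\|u\|_2^2$$
is weakly lower semicontinuous and $C^1$, with $DJ_0(u)=N(u-q_u)$ [7, Corollary 2 and Lemma 4]. For $\varepsilon\ge0$ consider
$$\operatorname{Min}\ J_\varepsilon(u):=J_0(u)-\varepsilon\int_\Omega\log u\,dx\quad\text{subject to } u\in L^2(\Omega),\ u\ge0, \tag{$\mathcal{CP}_\varepsilon$}$$
where the integral is omitted if $\varepsilon=0$. Let $\mathcal M_\varepsilon$ be its set of global solutions. We always use the notation
$$\mu:=\sqrt{\varepsilon/N},\qquad L:=\log(1/\mu),\qquad \pi_\mu(t):=\tfrac12\big(t+\sqrt{t^2+4\mu^2}\big).$$
The set $\mathcal S_\varepsilon$ of *stationary points* consists of the $u$ with $u=\pi_\mu(q_u)$. By bootstrapping in (1), an $L^2$ bound on such a $u$ gives a $\mathcal Y^s$ bound on $y_u$ and $q_u$. We view $\mathcal S_\varepsilon$ as a subset of $C(\bar\Omega)$.

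**Lemma 1.** *We have $\emptyset\ne\mathcal M_\varepsilon\subset\mathcal S_\varepsilon$. If $0\le\varepsilon_k\to0$ and $u_k\in\mathcal M_{\varepsilon_k}$, then a subsequence converges uniformly to a point of $\mathcal M_0$.*

*Proof.* Since $-\log u\ge1-u$, the functional $J_\varepsilon$ is coercive and weakly lower semicontinuous. A solution also minimizes the convex functional obtained by linearizing the tracking term, and pointwise minimization gives $u=\pi_\mu(q_u)$.

For $u_0\in\mathcal M_0$ and $c>0$ we have $J_{\varepsilon_k}(u_k)\le J_{\varepsilon_k}(u_0+c)$. Hence $u_k$ is bounded in $L^2$, and so relatively compact in $C(\bar\Omega)$. Letting $k\to\infty$ and then $c\downarrow0$ shows that its cluster points are optimal. □

We call $u_0\in\mathcal S_0$ **regular** if $q_0:=q_{u_0}$ satisfies

**(R)** $\quad\nabla q_0\ne0$ on $Z:=\{x\in\bar\Omega\,;\ q_0(x)=0\}$.

Then $Z$ is the disjoint union of $\partial\Omega$ and a compact, possibly empty, hypersurface $\Gamma$, the free boundary. We now fix a regular $u_0$, with state $y_0$. As $u_0$ is Lipschitz, $y_0\in W^{3,s}(\Omega)$ and $q_0\in C^4(\bar\Omega)$.

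Set $A_0:=-\Delta+\phi'(y_0)$, $w_0:=1+Nq_0\phi''(y_0)$ and $\gamma:=\|w_0\|_\infty\ge1$. Take an orthonormal basis $(\varphi_i)$ of $L^2(\Omega)$ in $C_c^\infty(\Omega\setminus Z)$, and let $Bz:=(\int z\varphi_i)_{i\le d}$. Since $A_0^{-1}$ is compact, we can fix $d$ such that $\gamma\|z-B^*Bz\|_2^2\le\frac N2\|A_0z\|_2^2$. Therefore
$$N\|A_0z\|_2^2+\int_\Omega w_0z^2dx+\gamma|Bz|^2\ge\tfrac N2\|A_0z\|_2^2\qquad\text{for all } z\in\mathcal Y^s. \tag{2}$$
For $\xi\in\mathbb R^d$, the auxiliary cost
$$J_\varepsilon(u)+\tfrac\gamma2|B(y_u-y_0)-\xi|^2 \tag{3}$$
has the optimality system
$$-\Delta y+\phi(y)=f+\pi_\mu(q),\qquad N(-\Delta q+\phi'(y)q)=\bar y-y+\gamma B^*\big(\xi-B(y-y_0)\big). \tag{4}$$

We rewrite (4) in coordinates that fix the low level sets of $q$. There are a compact analytic hypersurface $\Sigma\supset\partial\Omega$ and an analytic diffeomorphism $\Xi$ from $\Sigma\times(-r_0,r_0)$ onto a neighborhood of $Z$, with $\Xi(x',0)=x'$, such that along each curve $\Xi(x',\cdot)$ the function $q_0$ has a nonzero derivative and exactly one zero. Near $\partial\Omega$, take normal coordinates. Near $\Gamma$, take the zero set of a polynomial $P$ that is $C^1$ close to $q_0$, and the flow of $\nabla P/|\nabla P|^2$.

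Choose $t_0\in(0,1)$ so small that the collar $\{|q_0|\le4t_0\}$ lies in this neighborhood and misses the supports of $\varphi_1,\dots,\varphi_d$. Its points are $\Xi(x',R_0(x',t))$, where $t=q_0$ and $R_0$ is $C^4$. Let $\chi(t)$ be smooth, equal to $1$ for $|t|\le2t_0$ and to $0$ for $|t|\ge3t_0$. For small $\tau\in\mathbb R^n$, let $\psi_\tau(x')$ be the point of $\Sigma$ nearest to $x'+\tau$. It is analytic in $(x',\tau)$.

Given small $W=(z,h)\in(\mathcal Y^s)^2$, $\tau$ and $\omega\in\mathbb R$, define
$$\begin{gathered}Y:=y_0+z,\qquad Q:=(1+\chi\omega)q_0+(1-\chi)h,\\ R:=R_0-\chi h\,\partial_tR_0,\qquad X:=\Xi(\psi_{\chi\tau}(x'),R),\end{gathered} \tag{5}$$
with $X=\mathrm{id}$ outside the collar. Then $X$ is a $W^{2,s}$ diffeomorphism of $\bar\Omega$, and $W$ represents the pair $(y,q):=(Y,Q)\circ X^{-1}$. The parameter $\tau$ will give analyticity in $x'$, and $\omega$ will enlarge the sector for $\mu$.

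Let $\Delta_Xw:=(\Delta(w\circ X^{-1}))\circ X$. With further parameters $\vartheta\in\mathbb R$ and $\lambda\in C([-t_0,t_0])$, put
$$F:=\begin{pmatrix}-\Delta_XY+\phi(Y)-f\circ X-\Pi\\ N(-\Delta_XQ+\phi'(Y)Q)+Y-\bar y\circ X-\gamma B^*(\xi-Bz)\end{pmatrix},$$
$$\Pi:=\begin{cases}(1+\omega)\big(\pi_0(q_0)+\lambda(q_0)\big)&\text{if }|q_0|<t_0,\\ \frac Q2\big(1+\operatorname{sgn}(q_0)\sqrt{1+4\vartheta/Q^2}\big)&\text{otherwise.}\end{cases}$$
The equation $F=0$ is system (4) when
$$\mu=(1+\omega)\nu,\qquad\vartheta=\mu^2,\qquad\lambda(t)=\lambda_\nu(t):=\pi_\nu(-|t|). \tag{6}$$

**Lemma 2.** (i) *Near the origin of the complexified spaces, the zeros of $F$ form the graph of a bounded holomorphic map $W=\mathcal W(\xi,\omega,\tau,\vartheta,\lambda)$, along which $D_WF$ has a bounded inverse.*

(ii) *For small real parameters satisfying (6), with $\nu\ge0$, this map represents the unique solution of (4) near $(y_0,q_0)$.*

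(iii) *For small real $\tau$ and small complex values of the other parameters,*
$$(Y,R)_\tau(x',t)=(Y,R)_{\tau=0}(\psi_\tau(x'),t)\qquad\text{for }|t|<t_0. \tag{7}$$

*Proof.* (i) The operator $\Delta_X$ is the sum of the squares of the components of $(DX)^{-\top}\nabla$. Since $W^{1,s}$ is an algebra and the data are analytic, $F$ extends holomorphically, with values in $L^s(\Omega)^2$. It vanishes at the origin.

At the origin, a variation $(z,h)$ changes $X$ by the vector field $-\chi h\,\partial_t$. It therefore changes $q$ by $h$ and $y$ by $\dot y:=z+\chi h\,\partial_ty_0$. The map $(z,h)\mapsto(\dot y,h)$ is an automorphism of $(\mathcal Y^s)^2$, because $y_0\in W^{3,s}$. The transport terms cancel since $(y_0,q_0)$ solves the system, so
$$D_WF(0)(z,h)=\big(A_0\dot y-\mathbf 1_{\{q_0>0\}}h,\ NA_0h+w_0\dot y+\gamma B^*B\dot y\big).$$
This is a compact perturbation of an isomorphism. On its kernel $\int hA_0\dot y=\|A_0\dot y\|_2^2$. Testing the second component with $\dot y$ and using (2) gives $\dot y=0$, and then $h=0$. The implicit function theorem applies.

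(ii), (iii) Composition and inversion of $W^{2,s}$ diffeomorphisms are continuous, so a small $W$ represents a pair near $(y_0,q_0)$.

Conversely, let $(y,q)$ be near $(y_0,q_0)$, let $\omega,\tau$ be small and real, and extend $q$ across $\partial\Omega$. The scalar equation $Q(x)-q(X(x))=0$ for $h(x)$ has derivative close to $1$. It defines a function $h$ that is small in $C^1$ and vanishes on $\partial\Omega$. Differentiating the equation expresses $\nabla h$ through $x$, $h$ and $\nabla q\circ X$, and the last function is close to $\nabla q_0$ in $W^{1,s}$. Hence $h$ and $z=y\circ X-y_0$ are small in $\mathcal Y^s$. This proves (ii).

For real parameters $\Pi$ is a function of $Q$ alone, since $|q_0|<t_0$ exactly where $|Q|<(1+\omega)t_0$. Thus $F=0$ is a system for $(y,q)$ that does not contain $\tau$. By local uniqueness $(y,q)$ is independent of $\tau$, which gives (7). Analytic continuation extends (7) to complex values of the other parameters. □

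Let $u(\xi,\mu):=\pi_\mu(q)$, where $(y,q)$ is the solution in (ii). Let $\Phi(\xi,\mu)$ be the value of (3) at this control.

**Lemma 3.** *For small $\xi$ and small $\mu>0$, the map $(\xi,\mu)\mapsto u(\xi,\mu)\in C(\bar\Omega)$ is real analytic, and*
$$\nabla_\xi\Phi=\gamma\big(\xi-B(y-y_0)\big),\qquad\partial_\varepsilon\Phi=-\int_\Omega\log u(\xi,\mu)\,dx. \tag{8}$$
*The points of $\mathcal S_\varepsilon$ near $u_0$ are the $u=u(\xi,\mu)$ with $\xi$ small and $\nabla_\xi\Phi(\xi,\mu)=0$. At these points*
$$J_\varepsilon(u)=\Phi(\xi,\mu),\qquad\|u-u_0\|_\infty\asymp|\xi|+\mu. \tag{9}$$

*Proof.* For $\mu>0$ system (4) is analytic. Its linearization is invertible by the test used above, since $0<\pi_\mu'<1$ and coercivity in (2) survives small changes of the coefficients. This gives analyticity. Formulas (8) follow because $u(\xi,\mu)$ is stationary for (3).

A point $u\in\mathcal S_\varepsilon$ near $u_0$ solves (4) with $\xi=B(y_u-y_0)$. Conversely, (4) reduces to stationarity for $J_\varepsilon$ when $\nabla_\xi\Phi=0$.

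The upper bound in (9) follows from $\|\mathcal W\|\le C(|\xi|+\mu)$ at $\omega=0$, $\tau=0$. For the lower bound, note that $|\xi|\le C\|u-u_0\|_\infty$ and that $u-u_0=\mu$ on $\partial\Omega$. □

## 3 Main results

We first describe a class of functions of $\mu$ for which curve selection holds. We then prove that $\Phi$ belongs to it.

Let $E$ be a complex Banach space. Consider germs at $0$ of $E$-valued functions that are holomorphic on some sector $0<|\mu|<r$, $|\arg\mu|<\pi/2+\eta$, with $r,\eta>0$. For integers $l\ge1$ and $m\ge0$ set
$$\alpha:=L^{-1/l},\qquad\beta:=(\mu L^m)^{1/l}.$$
A germ $g$ has *type* $(l,m)$ if there are functions $g_j$, holomorphic on a common disc around $0$, and a constant $C$ such that, for all $j\ge0$ and $K\ge1$,
$$\sup\|g_j\|\le C^{j+1}j^{j/l},\qquad\Big\|g(\mu)-\sum_{j<K}g_j(\alpha)\beta^j\Big\|\le\big(CK^{1/l}|\beta|\big)^K \tag{10}$$
on a fixed such sector.

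Type $(l,m)$ implies type $(l',m')$ when $l$ divides $l'$ and $m\le m'$. So the germs of all types form a vector space $\mathcal A(E)$. We write $g(0):=g_0(0)=\lim g$. A *monomial* is a function $\mu^aL^b$, with $a,b\in\mathbb Q$, that is bounded as $\mu\downarrow0$. Monomials belong to $\mathcal A(\mathbb C)$ and are totally ordered by growth.

**Remark.** Suppose that $g$ is bounded and the first bound in (10) holds. Then, for any fixed $c>0$, the second bound is automatic where $K^{1/l}|\beta|\ge c$, after increasing $C$.

**Lemma 4.** (i) *If $g\in\mathcal A(E)$ and $\Psi:E\to E'$ is holomorphic near $g(0)$, then $\Psi\circ g\in\mathcal A(E')$.*

(ii) *A nonzero $g\in\mathcal A(E)$ is a monomial times some $\tilde g\in\mathcal A(E)$ with $\tilde g(0)\ne0$. In particular, $g$ is determined by its expansion, and a real scalar $g$ has constant sign for small $\mu>0$.*

(iii) *A monic polynomial with coefficients in $\mathcal A(\mathbb C)$ splits into linear factors over $\mathcal A(\mathbb C)$. If it is real, then for small $\mu>0$ its distinct real roots are constant in number and, in increasing order, belong to $\mathcal A(\mathbb C)$.*

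*Proof.* (i) Let $G_K(\alpha,\beta)$ be the partial sum in (10), with $\alpha,\beta$ now independent variables. For small $c$, it stays close to $g(0)$ on the set $|\alpha|<c$, $|\beta|<cK^{-1/l}$, uniformly in $K$. So $\Psi(G_K)$ is uniformly bounded there. Its Taylor coefficients in $\beta$ of order $j<K$ do not depend on $K$, and Cauchy's inequality with $K=j+1$ gives the first bound in (10). The second follows from Cauchy's estimate of the remainder, the Lipschitz continuity of $\Psi$, and the remark.

(ii) Suppose that all $g_j$ vanish. Optimizing in $K$ gives $\|g\|\le C\exp(-c/|\mu L^m|)$, hence $\|g\|\le C_\theta\exp(-|\mu|^{-\theta})$ for every $\theta<1$. Watson's lemma [4] says that a holomorphic function with this decay on a sector of opening larger than $\pi/\theta$ is zero. Taking $\theta$ close to $1$ gives $g=0$.

Otherwise, let $g_j=\alpha^k\tilde g_j$ be the first nonzero coefficient, with $\tilde g_j(0)\ne0$. Shifting indices in (10) gives $g=\beta^j(g_j(\alpha)+\beta h)$ with $h\in\mathcal A(E)$. Since $\beta\alpha^{-k}$ is a monomial tending to $0$, we can take $\tilde g=\tilde g_j(\alpha)+\beta\alpha^{-k}h$.

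(iii) After a translation the polynomial is $x^k+\sum_{i\ge2}c_ix^{k-i}$, and we may assume that some $c_i\ne0$. Let $\mathfrak m_i$ be the monomials given by (ii) for the nonzero $c_i$, and let $\mathfrak m$ be the largest $\mathfrak m_i^{1/i}$. Rescaling $x$ by $\mathfrak m$ gives coefficients in $\mathcal A(\mathbb C)$. The limit polynomial is not $x^k$ and its roots sum to zero, so it has two coprime monic factors of positive degree. Such a factorization persists and depends holomorphically on the coefficients. We conclude by (i) and induction on $k$. For the last assertion, apply (ii) to the imaginary parts and the differences of the roots. □

Let $\mathcal A_d$ be the set of germs $g(\xi,\mu)$ that are real for real arguments and belong to $\mathcal A(H^\infty(\mathbb D))$ for some polydisc $\mathbb D\subset\mathbb C^d$ centered at $0$. An *arc* is a real element $\xi(\cdot)$ of $\mathcal A(\mathbb C^d)$ with $\xi(0)=0$. By Lemma 4(i), $\mathcal A_d$ is an algebra stable under $\partial_{\xi_i}$, and $g(\xi(\mu),\mu)\in\mathcal A(\mathbb C)$ for every arc. Signs take the values $-,0,+$.

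**Theorem 5.** (Selection of arcs) *Given $g_1,\dots,g_k\in\mathcal A_d$, there are finitely many arcs $\xi^i$ with the following property. For every neighborhood $O$ of $0\in\mathbb R^d$, if $\xi$ and $\mu>0$ are small enough, then $\xi$ is joined to some $\xi^i(\mu)$ by a path in $O$ on which each $g_j(\cdot,\mu)$ has constant sign.*

*Proof.* We argue by induction on $d$, the case $d=0$ being trivial. Discard the zero germs and divide the others by monomials, so that $g_j(\cdot,0)\not\equiv0$. After a real linear change of $\xi=(\xi',\xi_d)$, no $g_j(\cdot,0)$ vanishes identically on the $\xi_d$ axis.

By Weierstrass preparation, $g_j$ is a nonvanishing function times a monic polynomial $P_j$ in $\xi_d$, whose roots tend to $0$ with $(\xi',\mu)$. The power sums of these roots are the integrals $\frac1{2\pi i}\oint\xi_d^p\,(\partial_{\xi_d}g_j/g_j)\,d\xi_d$, which depend holomorphically on $g_j\in H^\infty$. By Lemma 4(i), the vector $c(\xi',\mu)$ of all coefficients of the $P_j$ has entries in $\mathcal A_{d-1}$.

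By [6, Theorem 2.3.1], the space of coefficients has a finite semialgebraic partition with the following property. Over each piece, the distinct real roots of the $P_j$ are continuous functions, and the signs of the $P_j$ depend only on the position of $\xi_d$ relative to them. The pieces are described by the signs of finitely many polynomials. Apply the induction hypothesis to these polynomials composed with $c$.

Above each resulting arc, select the real roots, the midpoints of consecutive roots, the largest root plus $\mu$, and the smallest root minus $\mu$. If there is no real root, select $0$. By Lemma 4(iii), this defines finitely many arcs in $\mathbb R^d$.

Now let $\xi$ be small. Along the path provided for $\xi'$, the vector $c$ stays in one piece. Lift this path, keeping $\xi_d$ on the same root, at the same barycentric position between two roots, or at the same distance from the extreme root. Keep $\xi_d$ fixed if there is no root. Then move vertically to the selected point. The signs do not change. The path stays in $O$ if the neighborhood used for $\xi'$ is small, because the roots are then small. □

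We turn to the expansion of $\Phi$. A *half-collar* is one side of a component of $Z$ in $\{|q_0|<t_0\}$. On it we now write $t:=|q_0|$, and $\Sigma$ for the corresponding component. At $\tau=0$, the solution $\mathcal W$ has Cauchy data
$$V(t):=(Y,R,\partial_tY,\partial_tR)(\cdot,t)\in\mathcal T:=W^{2-1/s,s}(\Sigma)^2\times W^{1-1/s,s}(\Sigma)^2.$$
Let $\mathcal T_\rho$ consist of those $V\in\mathcal T$ for which $\tau\mapsto V\circ\psi_\tau$ extends to an element of $H^\infty(\{|\tau|<\rho\};\mathcal T)$. We identify $\mathcal T_\rho$ with a closed subspace of that space. All constants below are uniform for small complex $\xi,\omega$.

**Lemma 6.** *Let $V_0$ be $V$ at $(\vartheta,\lambda)=0$. There are $\rho_*,t_*,C>0$ such that $V_0$ extends to a bounded holomorphic map from $\{|t|<t_*\}$ to $\mathcal T_{\rho_*}$. For small $(\vartheta,\lambda)$, the difference $v:=V-V_0$ is continuous from $[0,t_*)$ to $\mathcal T_{\rho_*}$ and satisfies*
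$$v'=\Lambda(t)v+\lambda(t)H_1(t)+\sum_{j\ge2}H_j(t)\big[(v,\lambda(t)),\dots,(v,\lambda(t))\big]. \tag{11}$$
*The coefficients are holomorphic for $|t|<t_*$, and $\|H_1(t)\|_{\rho_*}\le C$. For $\rho'<\rho\le\rho_*$, the linear map $\Lambda$ and the $j$-linear maps $H_j$ act from index $\rho$ to index $\rho'$ with*
$$\|\Lambda(t)\|\le\frac C{\rho-\rho'},\qquad\|H_j(t)\|\le\frac{C^j}{\rho-\rho'}. \tag{12}$$

*Proof.* On the half-collar $Q=\pm(1+\omega)t$, the function $\pi_0(q_0)$ is $t$ or $0$, and the term with $B^*$ vanishes. The system is pulled back by $(x',t)\mapsto\Xi(x',R)$. It is therefore affine in $\lambda$ and in the second derivatives of $(Y,R)$, with coefficients analytic in $x',t,\omega,Y,R$ and the first derivatives of $(Y,R)$.

The matrix multiplying $\partial_t^2(Y,R)$ is triangular. At the reference solution its diagonal entries are $-|\nabla q_0|^2$ and $\pm N|\nabla q_0|^2/\partial_tR_0$, which are nonzero by (R). So the system reads $V'=H(t,V,\lambda(t))$. Denoting the tangential gradient by $\nabla'$, the map $H$ is affine in the tangential derivatives of $(V,\nabla'Y,\nabla'R)$, and the coefficient of $\lambda$ contains none of these derivatives.

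The map $\tau\mapsto\psi_\tau(x')$ is a submersion. Hence $(\nabla'g)\circ\psi_\tau$ and $\nabla'(g\circ\psi_\tau)$ are analytic matrices times $\nabla_\tau(g\circ\psi_\tau)$. By Cauchy's inequality in $\tau$, one tangential derivative costs a factor $C/(\rho-\rho')$. Moreover $W^{1-1/s,s}(\Sigma)$ is an algebra of continuous functions, stable under analytic superposition.

Let $V_*$ be the Cauchy data of $(y_0,R_0)$ at $t=0$. It follows that, for small $r_1,\rho_1,|t|,|\lambda|$ and $\rho'<\rho\le\rho_1$, the map $H$ is holomorphic on
$$\Big\{V\in\mathcal T_\rho\,;\ \sup_{|\tau|<\rho}\|V\circ\psi_\tau-V_*\|_{\mathcal T}<r_1\Big\},$$
with $\|H\|_{\rho'}\le C/(\rho-\rho')$. By (7) and the trace theorem, after shrinking $\rho_1$, $t$ and the parameters, $V(t)$ is continuous in $\mathcal T_{\rho_1}$ and the supremum above is less than $r_1/4$.

We use the abstract Cauchy–Kovalevskaya theorem [19, 20]. Suppose that, on balls of fixed radius around the initial value in a scale of Banach spaces, a holomorphic $H$ and its Lipschitz constant are bounded by $C/(\rho-\rho')$. Then there is a solution, holomorphic for $|t|<c(\rho_1-\rho)$, with values in the ball of index $\rho$. Here $c$ depends only on the bounds, and the solution is also unique for real $t$.

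Apply this with $\lambda=0$, radius $r_1/4$ and $\rho_*=\rho_1/2$ to extend $V_0$. Taylor expansion of $H$ at $(V_0(t),0)$ and Cauchy's inequalities give (11) and (12). □

The dependence on $\nu$ inside the layer will be expressed through the functions
$$\zeta_\pm:=\pi_\nu(\pm t),\qquad\sigma:=\nu\log(\zeta_+/\nu),\qquad\hat\nu:=\nu\log(1/\nu).$$
They satisfy $\zeta_+-\zeta_-=t$, $\zeta_+\zeta_-=\nu^2$ and $\zeta_-=\lambda_\nu$. On functions of $(\zeta_+,\zeta_-,\sigma)$,
$$(\zeta_++\zeta_-)\,\partial_t=\zeta_+\partial_{\zeta_+}-\zeta_-\partial_{\zeta_-}+\nu\,\partial_\sigma. \tag{13}$$

Fix an integer $K\ge1$ and let $\delta:=c_0/K$, where $c_0<t_0/2$ is small and independent of $K$. Let $\mathcal R(E)$ be the space of power series in $(\zeta_+,\zeta_-,\sigma,\nu,\hat\nu)$ with coefficients in $E$. Its norm is the sum of the norms of the terms at the point
$$(2\delta,\ 2\delta,\ 1,\ \delta/4,\ \delta/4).$$
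Let $\mathcal P(E)$ be the subspace of series in $(\nu,\hat\nu)$ only. Bounded multilinear maps act on these spaces with no increase of norm. By substitution, a series defines a function of $t\in[0,\delta]$ and small $\nu>0$. We say that this function belongs to $\mathcal R(E)$, or to $\mathcal P(E)$.

**Lemma 7.** (i) *A holomorphic function of $t$, bounded by $1$ on $|t|<8\delta$, belongs to $\mathcal R(E)$ with norm at most $2$, and does not involve $\sigma$.*

(ii) *The restrictions of $\zeta_-$ and $\sigma$ to $[\delta,t_0]$ belong to $\mathcal P(C([\delta,t_0]))$, with norms at most $\delta$ and $1$. Evaluation at $t=\delta$ maps $\mathcal R(E)$ to $\mathcal P(E)$ with norm at most $1$.*

(iii) *If $g\in\mathcal R(E)$ has degree $k\le2K$ in $\sigma$, then $\int_0^tg\,dt'$ belongs to $\mathcal R(E)$, with degree at most $k+1$ and norm at most $C\|g\|$. The constant $C$ is absolute.*

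(iv) *A series in $\mathcal P(E)$ whose function is $O(\nu^k)$ has no term of total degree less than $k$. If its function takes values in a closed subspace, so do its coefficients.*

*Proof.* (i) This holds because $t=\zeta_+-\zeta_-$ has norm $4\delta$.

(ii) The binomial series for $\zeta_-=\frac t2(\sqrt{1+4\nu^2/t^2}-1)$ shows that $\zeta_-$ and $\zeta_-/t$ have norms at most $\delta/10$ and $1/10$. Now use $\zeta_+=t+\zeta_-$ and $\sigma=\hat\nu+\nu\log t+\nu\log(1+\zeta_-/t)$.

(iii) We invert the operator (13) on $(\zeta_++\zeta_-)g$, whose norm is at most $4\delta\|g\|$. Consider a factor $\zeta_+^i\zeta_-^j\sigma^p$, where $i+j\ge1$ and $p\le2K$. If $i\ne j$, a preimage is
$$\zeta_+^i\zeta_-^j\sum_{r=0}^p\frac{(-\nu\partial_\sigma)^r\sigma^p}{(i-j)^{r+1}}.$$
This multiplies the norm by at most $\sum_r(K\delta/2)^r\le2$. If $i=j$, the factor equals $\nu^{2i}\sigma^p$, and a preimage is $\nu^{2i-1}\sigma^{p+1}/(p+1)$. This multiplies the norm by at most $1/\delta$. Finally, subtract the value at $t=0$, where $\zeta_\pm=\nu$ and $\sigma=0$. This at most doubles the norm.

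(iv) The lowest homogeneous part, of degree $j$, is $\nu^j$ times a nonzero polynomial in $\log(1/\nu)$, and the rest is $O(\hat\nu^{j+1})$. This proves the first assertion. The second follows by passing to the quotient space. □

For $\operatorname{Re}\nu>0$, the function $\lambda_\nu$ is holomorphic in $\nu$. Moreover $|\lambda_\nu|\le|\nu|$, since $|\zeta_-|\le|\zeta_+|$. With $\mu=(1+\omega)\nu$, Lemma 2 gives
$$\mathcal W(\xi,\omega,\tau,\kappa\mu^2,\kappa\lambda_\nu)=\sum_{k\ge0}\kappa^kW_k,\qquad\|W_k\|\le C(C|\nu|)^k. \tag{14}$$
Let $V_k$ be the corresponding coefficients of $V$. Set $\Omega_\delta:=\{|q_0|>\delta\}$ and $\mathcal X_\rho:=H^\infty(\{|\tau|<\rho\};W^{2,s}(\Omega\setminus Z)^2)$.

The next lemma is the central estimate. Each order in (14) uses up a width $O(\delta)$ of tangential analyticity, so that $K$ orders can be afforded.

**Lemma 8.** *If $c_0$ is small, there are $C$, independent of $K$, and radii $\rho_k\ge\rho_*/2$ such that, for $1\le k\le K$:*

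(i) *on each half-collar, $V_k$ belongs to $\mathcal R(\mathcal T_{\rho_k})$, with degree at most $2k-1$ in $\sigma$ and norm at most $\delta C^k$;*

(ii) *on $\Omega_\delta$, $W_k$ coincides with an element of $\mathcal P(\mathcal X_{\rho_k})$ of norm at most $\delta C^k$.*

*Proof.* Assume $8c_0<t_*$. For $|t|,|t'|<8\delta$, construct the propagator $U(t,t')$ of $v'=\Lambda v$ by Picard iteration. Split a loss of radius $M\delta$ into $j$ equal parts. By (12), the $j$-th term then has norm at most
$$\frac{(16\delta)^j}{j!}\Big(\frac{Cj}{M\delta}\Big)^j\le\Big(\frac{16eC}M\Big)^j.$$
Fix $M$ so that $U$ is holomorphic and bounded by $2$ from $\mathcal T_\rho$ to $\mathcal T_{\rho-M\delta}$. The same estimate gives uniqueness for the linear equation. Set $\rho_k:=\rho_*-(2M+1)k\delta$, and choose $c_0$ so that $\rho_K\ge\rho_*/2$.

We prove (i) and (ii) by induction, with bounds $\delta m_k$. We count $\lambda_\nu$ and $\mu^2$, whose norms are at most $2\delta$, among the terms of index $1$. Put
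$$n_1:=1,\qquad n_k:=\sum_{j\ge2}C_1^j\sum_{k_1+\dots+k_j=k}m_{k_1}\cdots m_{k_j}\quad(k\ge2),$$
where all $k_i\ge1$ and $C_1$ is large and independent of $K$.

*Step 1: the sources.* Taking the coefficient of $\kappa^k$ in (11) gives $V_k'=\Lambda V_k+g_k$. Use (12) with a loss of radius $\delta$. A $j$-linear term then carries the factor $\delta^{j-1}\le\delta$, and has degree at most $2k-j$ in $\sigma$. Hence $g_k\in\mathcal R(\mathcal T_{\rho_{k-1}-\delta})$, with degree at most $2k-2$ and norm at most $C\delta n_k$.

Likewise, $F=0$ gives $\mathcal L_\tau W_k=G_k$, where $\mathcal L_\tau$ is $D_WF$ at $\kappa=0$. The nonlinear terms of $F$ are local, and they extend holomorphically to $W^{2,s}(\Omega\setminus Z)^2$. By the induction hypothesis and Lemma 7(ii), $\mathbf 1_{\Omega_\delta}G_k$ belongs to $\mathcal P(H^\infty(\{|\tau|<\rho_{k-1}\};L^s(\Omega)^2))$, with norm at most $C\delta n_k$.

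*Step 2: a particular solution in the layer.* Let
$$V^p(t):=\int_0^tU(t,t')g_k(t')\,dt',\qquad\rho:=\rho_k+M\delta.$$
Expand $U$ in powers of $t,t'$ and apply Lemma 7. We find that $V^p\in\mathcal R(\mathcal T_\rho)$, with degree at most $2k-1$, and that $V^p(\delta)\in\mathcal P(\mathcal T_\rho)$. Both norms are at most $C\delta n_k$.

Fix a bounded lifting of Cauchy data at $t=0$, from $\mathcal T$ to $W^{2,s}(\Sigma\times\mathbb R)^2$, supported in $|t|<t_0/2$. Translate it by $\delta$, apply it to $V^p(\delta)\circ\psi_\tau$, and restrict the result to $t>0$. By (5), this increment of $(Y,R)$ corresponds to an increment of $W$. Doing so on all half-collars defines $W^e\in\mathcal P(\mathcal X_\rho)$, with norm at most $C\delta n_k$.

For real $\tau$, let $W^p$ equal $W^e$ on $\Omega_\delta$, and let it correspond to $V^p\circ\psi_\tau$ for $t\le\delta$. The Cauchy data match at $t=\delta$ and vanish at $t=0$. Hence $W^p\in(\mathcal Y^s)^2$.

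*Step 3: the elliptic correction.* In the layer, $V_k-V^p$ solves $v'=\Lambda v$. By (7), this means that $\mathcal L_\tau(W_k-W^p)=0$ there. Also, $B$ vanishes on functions supported in the collar. Therefore
$$W_k-W^p=W^c:=\mathcal L_\tau^{-1}\big[\mathbf 1_{\Omega_\delta}(G_k-\mathcal L_\tau W^e)\big].$$
Since $\mathcal L_\tau^{-1}$ is bounded and holomorphic in $\tau$, we have $W^c\in\mathcal P(\mathcal X_\rho)$, with norm at most $C\delta n_k$. On $\Omega_\delta$ we have $W_k=W^e+W^c$, first for real and then for complex $\tau$. This gives (ii).

The Cauchy data of $W^c$ at $t=0$ are $V_k(0)\circ\psi_\tau$. By the trace theorem and Lemma 7(iv), $V_k(0)\in\mathcal P(\mathcal T_\rho)$, with the same bound. Then $V_k=U(t,0)V_k(0)+V^p$ gives (i).

We may thus take $m_k=C_2n_k$, with $C_2$ independent of $K$. The series $m(\kappa)=\sum m_k\kappa^k$ defined by this recursion solves
$$m=C_2\kappa+C_2\frac{(C_1m)^2}{1-C_1m}.$$
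It converges near $0$ by the implicit function theorem. Hence $m_k\le C^k$. □

**Proposition 9.** *Let $\mathcal K\subset\Omega\setminus Z$ be compact, and let $G(\xi,\mu):=(\Phi,y|_{\mathcal K},q|_{\mathcal K})$, where $(y,q)$ solves (4). For some polydisc $\mathbb D$, the function $G$ belongs to $\mathcal A(H^\infty(\mathbb D;\mathbb C\times C(\mathcal K)^2))$. It has type $(1,1)$, and for every $K\ge1$*
$$\Big\|G(\cdot,\mu)-\sum_{j<K}\sum_{k\le j}G_{jk}\,\mu^jL^k\Big\|\le\big(CK|\mu L|\big)^K. \tag{15}$$
*In particular $\Phi\in\mathcal A_d$.*

*Proof.* The germ $G$ does not depend on $t_0$, so we may assume that $\mathcal K$ misses the collar. Then $(y,q)=(y_0,q_0)+W$ on $\mathcal K$.

Take $\tau=0$ and change variables by $X$ in (3). Where $q_0\le-t_0$ we have $\log u=2\log\mu-\log\pi_\mu(-Q)$. On a half-collar we have $u=(1+\omega)\zeta_\pm$ and $\log u=\log\mu\pm\sigma/\nu$, with the sign of $q_0$. Hence
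$$\Phi=\mathcal J_1(W,\vartheta)+\mu^2\log\mu\;\mathcal J_2(W)+N(1+\omega)^2\int_{\{|q_0|<t_0\}}\big(\tfrac12\zeta_\pm^2\mp\nu\sigma\big)\det DX\,dx. \tag{16}$$
The maps $\mathcal J_1,\mathcal J_2$ are holomorphic, also in $\xi$ and $\omega$. Apart from the term in $Bz$, they are integrals of local expressions. On a half-collar, $\det DX\,dx$ is the pullback of the volume by $\Xi(x',R)$. So integrating these expressions, or $\det DX$, over $x'$ gives holomorphic functions of $V(t)$.

Insert (14) and $\vartheta=\kappa\mu^2$ in these formulas, leaving the explicit functions of $\nu$ unchanged. Let $T_k(\nu)$ be the coefficient of $\kappa^k$. The sum $\Psi(\xi,\omega,\nu):=\sum_kT_k$ is holomorphic for small $\nu$ with $\operatorname{Re}\nu>0$, and
$$\|T_k(\nu)\|\le C(C|\nu|)^k. \tag{17}$$

Apply Lemma 8 with $K=\max(k,1)$, and split the integrals at $t=\delta$. In the layer the integrands have degree at most $2K$ in $\sigma$, so Lemma 7(iii) applies. Outside the layer, Lemma 7(ii) applies. Thus $T_k$ is a series in $(\nu,\hat\nu)$ whose norm, at the radius $c_0/(4\max(k,1))$, is at most $C^{k+1}$. By analytic continuation, this representation holds for small $\nu$ with $\operatorname{Re}\nu>0$ and $|\hat\nu|$ below that radius. By (17) and Lemma 7(iv), it has no term of total degree less than $k$.

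The sum of these series is therefore a well defined formal series. The norms of its coefficients of degree $j$ add up to at most $C^{j+1}j^j$. Now let $K\ge1$ be arbitrary and $|\hat\nu|<c_0/(4K)$. The difference between $\Psi$ and the terms of degree less than $K$ is at most
$$\sum_{k<K}C^{k+1}\Big(\frac{4K|\hat\nu|}{c_0}\Big)^K+\sum_{k\ge K}C(C|\nu|)^k\le\big(C'K|\hat\nu|\big)^K.$$
By the remark after (10), the restriction on $|\hat\nu|$ can be dropped.

It remains to enlarge the sector. Lemma 2(ii) gives $\Psi(\xi,\omega,\mu/(1+\omega))=G(\xi,\mu)$ for real arguments, and hence for complex $\omega$. The choices $1+\omega=e^{\pm i\eta}$, with $\eta>0$ small, extend $G$ to the two sectors $|\arg\mu\mp\eta|<\pi/2$. The extensions agree on the positive axis, so they define one function on $|\arg\mu|<\pi/2+\eta$.

For each choice, $(\nu,\hat\nu)$ is a linear function of $(\mu,\mu L)$, which gives (15) on each sector. The coefficients are determined, one after the other, by limits along the positive axis that are uniform in $\xi$. So they are the same for both sectors and are holomorphic in $\xi$. Finally, $\mu^jL^k=\beta^j\alpha^{j-k}$ in type $(1,1)$. □

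We can now prove the main theorems.

**Theorem 10.** *Let the data be analytic as in Section 2, and let $u_0\in\mathcal S_0$ be regular. There are $r,\bar\varepsilon>0$ and a finite, possibly empty, family of real analytic curves $\varepsilon\in(0,\bar\varepsilon)\mapsto u^i_\varepsilon\in\mathcal S_\varepsilon$, converging uniformly to $u_0$, with the following properties.*

(i) *If $0<\varepsilon<\bar\varepsilon$, every $u\in\mathcal S_\varepsilon$ with $\|u-u_0\|_\infty<r$ is joined to some $u_\varepsilon^i$ by a path in $\mathcal S_\varepsilon$ on which $J_\varepsilon$ is constant.*

(ii) *As functions of $\mu$, the cost $J_\varepsilon(u^i_\varepsilon)$ and the restrictions of the state and adjoint state to any compact subset of $\Omega\setminus Z$ belong to $\mathcal A$. They thus have complete expansions (10), which determine them.*

(iii) *There are rational numbers $a_i\in[0,\frac12]$ and $b_i$ such that*
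$$\|u^i_\varepsilon-u_0\|_\infty\asymp\varepsilon^{a_i}|\log\varepsilon|^{b_i}.$$

*Proof.* By Proposition 9, Theorem 5 applies to the components of $\nabla_\xi\Phi$. By Lemma 4(ii), along each resulting arc this gradient vanishes either for all small $\mu$ or for none. Keep the arcs of the first kind, and set $u^i_\varepsilon:=u(\xi^i(\mu),\mu)$. By Lemma 3, these are analytic curves of stationary points converging to $u_0$.

Theorem 5 joins every small critical point of $\Phi(\cdot,\mu)$ to one of these arcs, through critical points. By Sard's theorem $\Phi(\cdot,\mu)$ is constant on such a path. With Lemma 3 this proves (i).

Assertion (ii) follows from Proposition 9 and Lemma 4(i). For (iii), apply Lemma 4(ii) to $(\xi^i(\mu),\mu)$ and use (9). □

**Corollary 11.** *Under the assumptions of Theorem 10:*

(i) *If $u_k\in\mathcal S_{\varepsilon_k}$ converges uniformly to $u_0$ for one sequence $0<\varepsilon_k\to0$, then $u_0$ is the limit of an analytic curve of stationary points, defined for all small $\varepsilon>0$.*

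(ii) *A continuous curve $u_\varepsilon$ of isolated points of $\mathcal S_\varepsilon$ that has $u_0$ as a cluster point converges to $u_0$.*

(iii) *If $u_0$ is the unique solution of $(\mathcal{CP}_0)$ restricted to a closed $L^s$ ball around $u_0$, then one of the curves $u^i_\varepsilon$ solves $(\mathcal{CP}_\varepsilon)$ restricted to this ball for all small $\varepsilon$.*

*Proof.* (i) The family in Theorem 10 cannot be empty.

(ii) Whenever $\|u_\varepsilon-u_0\|_\infty<r$, the point $u_\varepsilon$ is one of the $u^i_\varepsilon$. So for small $\varepsilon$ this distance avoids $[r/2,r)$. By continuity it stays below $r/2$, and therefore tends to $0$.

(iii) The restricted solutions converge to $u_0$ in $L^s$ and are stationary for small $\varepsilon$ [7, Propositions 10 and 12]. They therefore converge uniformly, and the optimal value is $\min_iJ_\varepsilon(u^i_\varepsilon)$. By Lemma 4(ii), one index attains this minimum for all small $\varepsilon$. □

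**Theorem 12.** *Let the data be analytic as in Section 2, and suppose that every global solution of $(\mathcal{CP}_0)$ is regular. Then:*

(i) *As $\varepsilon\downarrow0$, the sets $\mathcal M_\varepsilon$ converge, in the Hausdorff distance of $C(\bar\Omega)$, to a nonempty compact set $\mathcal M_*\subset\mathcal M_0$.*

(ii) *Every point of $\mathcal M_*$ is the limit of a real analytic curve $u_\varepsilon\in\mathcal M_\varepsilon$ with properties (ii) and (iii) of Theorem 10.*

(iii) *Finitely many such curves meet every connected component of $\mathcal M_\varepsilon$ for all small $\varepsilon$, and the optimal value belongs to $\mathcal A(\mathbb C)$.*

*In particular, if $(\mathcal{CP}_\varepsilon)$ has a unique solution for small $\varepsilon>0$, then this solution is analytic in small $\varepsilon$ and converges uniformly.*

*Proof.* By Lemma 1, $\mathcal M_0$ is compact. Cover it by finitely many of the balls given by Theorem 10. For small $\varepsilon$ they also cover $\mathcal M_\varepsilon$. So the optimal value $v(\varepsilon)$ is the least of the costs of finitely many curves. By Lemma 4(ii), these costs are ordered in a fixed way for small $\varepsilon$. Hence $v\in\mathcal A(\mathbb C)$, and each curve is optimal either for all small $\varepsilon$ or for none. A path of constant cost that starts in $\mathcal M_\varepsilon$ stays there. This proves (iii).

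Let $\mathcal M_*$ be the set of limits of sequences $u_k\in\mathcal M_{\varepsilon_k}$ with $0<\varepsilon_k\to0$. It is a nonempty closed subset of $\mathcal M_0$. Apply Theorem 10 at such a limit $u_*$. One of the curves converging to $u_*$ satisfies $J_{\varepsilon_k}(u^i_{\varepsilon_k})=v(\varepsilon_k)$ for infinitely many $k$. By Lemma 4(ii), equality holds for all small $\varepsilon$. This proves (ii).

By Lemma 1, $\mathcal M_\varepsilon$ eventually lies in any neighborhood of $\mathcal M_*$. By (ii) and compactness, $\operatorname{dist}(\cdot,\mathcal M_\varepsilon)\to0$ uniformly on $\mathcal M_*$. This proves (i). □

## 4 Examples

### 4.1 The nondegenerate case

Let $u_0$ be regular and satisfy the second order condition of [7]. Thus $N\|A_0z\|_2^2+\int w_0z^2>0$ for every $z\ne0$ such that $A_0z$ vanishes on $\{u_0=0\}$. The proof of Lemma 2 uses (2) only for such $z$, so Lemma 2 and Proposition 9 hold with $d=0$. Along the locally unique central path, uniformly on a given compact subset of $\Omega\setminus Z$,
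$$\Big|(y_\varepsilon,p_\varepsilon)-\sum_{j<K}\sum_{k\le j}c_{jk}\,\varepsilon^{j/2}(\log\varepsilon)^k\Big|\le\big(CK\sqrt\varepsilon\,|\log\varepsilon|\big)^K\qquad\text{for all }K\ge1.$$
The same holds for the penalized cost. Under our assumptions, this continues the expansion of [7, Theorem 20] to all orders away from $Z$. We do not claim that the series converges.

### 4.2 The limit of the central path

For a regular solution $u$, set
$$I_1(u):=\operatorname{meas}\{q_u<0\},\qquad I_2(u):=\int_\Omega\operatorname{sgn}(q_u)\log|q_u|\,dx.$$
Thus $I_1$ is the measure of the active set. The next result plays the role of the characterization by the analytic center in linear programming.

**Proposition 13.** *Under the assumptions of Theorem 12, every $u_*\in\mathcal M_*$ minimizes $I_1$ over $\mathcal M_0$, and maximizes $I_2$ among these minimizers.*

*Proof.* Consider the reduction at any point of $\mathcal M_0$. Define $I_1(\xi),I_2(\xi)$ by the same formulas, using the solution of (4) at $\mu=0$. By (8),
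$$\partial_\varepsilon\Phi=2L\operatorname{meas}\{q<0\}-\int_\Omega\operatorname{sgn}(q)\log\pi_\mu(|q|)\,dx.$$
Change variables by $X$, with $\omega=0$ and $\tau=0$. Then $Q=q_0$ near $Z$, and $W$ differs by $O(\mu)$ from its value at $\mu=0$. So $I_1(\xi)$ is analytic, $I_2(\xi)$ is continuous, and the right-hand side equals $2LI_1(\xi)-I_2(\xi)+o(1)$ uniformly in $\xi$. Integration gives
$$\Phi(\xi,\mu)=\Phi(\xi,0)+\varepsilon\big[(2L+1)I_1(\xi)-I_2(\xi)\big]+o(\varepsilon). \tag{18}$$
Taking $\xi=0$ in the reduction at $u\in\mathcal M_0$, we obtain
$$v(\varepsilon)\le v(0)+\varepsilon\big[(2L+1)I_1(u)-I_2(u)\big]+o(\varepsilon). \tag{19}$$

In the reduction at $u_*$, we have $v(\varepsilon)=\Phi(\xi(\mu),\mu)$ for some arc, and $\Phi(\cdot,0)\ge v(0)$. Comparing (18) and (19) gives $I_1(u_*)\le I_1(u)$ and $\Phi(\xi(\mu),0)-v(0)=O(\varepsilon L)$.

Locally, the modulus of an analytic function dominates a power of the distance to its zero set [17]. So $\xi(\mu)$ is within $O(\varepsilon^\theta)$, for some $\theta>0$, of a point $\xi'$ with $\Phi(\xi',0)=v(0)$. At $\xi'$ the added term in (3) vanishes and $u(\xi',0)\in\mathcal M_0$. Hence $I_1(\xi(\mu))\ge I_1(u_*)-O(\varepsilon^\theta)$. If $I_1(u)=I_1(u_*)$, a second comparison of (18) and (19) gives $I_2(u_*)\ge I_2(u)$. □

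### 4.3 Degenerate stationary points

Condition (R) does not imply nondegeneracy. Let $\Omega$ be connected, $\phi(0)=0$ and $\phi''(0)<0$, and let $\varphi>0$ be the first Dirichlet eigenfunction. For $c>0$, take $f=-c\varphi$ and $\bar y=Nc(-\Delta+\phi'(0))\varphi$. Then $y_0=0$ and $u_0=q_0=c\varphi$ define a stationary point, which is regular by Hopf's lemma. Its Hessian
$$N\|A_0z\|_2^2+\int_\Omega\big(1+Nc\,\phi''(0)\varphi\big)z^2dx$$
is coercive for small $c$ and indefinite for large $c$. At the threshold it has a nontrivial kernel, and Theorem 10 still applies.

The exponents of Theorem 10 can often be read from (18). Suppose that, at some regular point and in suitable analytic coordinates,
$$\Phi(\xi,0)=\Phi(0,0)+\xi_1^{2m}+\xi_2^2+\dots+\xi_d^2,\qquad m\ge2,$$
and that $\partial_{\xi_1}I_1(0)\ne0$, so that the degenerate direction changes the measure of the active set. By (15) and (18),
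$$\nabla_\xi\Phi(\xi,\mu)=\nabla_\xi\Phi(\xi,0)+\varepsilon|\log\varepsilon|\big(\nabla I_1(\xi)+o(1)\big).$$
Setting this gradient to zero and using (9) gives
$$\|u_\varepsilon-u_0\|_\infty\asymp\big(\varepsilon|\log\varepsilon|\big)^{1/(2m-1)},$$
in place of the order $\sqrt\varepsilon$ of the nondegenerate case.

## References

[1] F. Alvarez, J. Bolte, J.F. Bonnans, and F.J. Silva. Asymptotic expansions for interior penalty solutions of control constrained linear-quadratic problems. *Math. Program.*, 135:473–507, 2012.

[2] S.B. Angenent. Nonlinear analytic semiflows. *Proc. Roy. Soc. Edinburgh Sect. A*, 115:91–107, 1990.

[3] B. Azmi and A. De Marchi. Interior-point proximal methods for nonsmooth optimization in Hilbert spaces with cone-ordered constraints. arXiv:2609.13813, 2026.

[4] W. Balser. *Formal power series and linear systems of meromorphic ordinary differential equations.* Springer, New York, 2000.

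[5] S. Basu and A. Mohammad-Nezhad. On the convergence of critical points on real algebraic sets and applications to optimization. arXiv:2506.20565, 2025.

[6] J. Bochnak, M. Coste, and M.-F. Roy. *Real algebraic geometry.* Springer, Berlin, 1998.

[7] J.F. Bonnans and F.J. Silva. Asymptotic expansion for the solution of a penalized control constrained semilinear elliptic problems. *INRIA Report RR-7126*, 2009.

[8] A. Danielski and A. Shnirelman. Complex analytic structure of stationary flows of an ideal incompressible fluid. Preprint.

[9] J. Denef and L. van den Dries. p-adic and real subanalytic sets. *Ann. of Math.*, 128:79–138, 1988.

[10] L. van den Dries and P. Speissegger. The field of reals with multisummable series and the exponential function. *Proc. London Math. Soc.*, 81:513–565, 2000.

[11] J.Ch. Gilbert, C.C. Gonzaga, and E. Karas. Examples of ill-behaved central paths in convex optimization. *Math. Program.*, 103:63–94, 2005.

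[12] L.M. Graña Drummond and Y. Peterzil. The central path in smooth convex semidefinite programs. *Optimization*, 51:207–233, 2002.

[13] M. Halická, E. de Klerk, and C. Roos. On the convergence of the central path in semidefinite optimization. *SIAM J. Optim.*, 12:1090–1099, 2002.

[14] Yu.S. Ilyashenko. *Finiteness theorems for limit cycles.* Amer. Math. Soc., Providence, RI, 1991.

[15] D. Kinderlehrer, L. Nirenberg, and J. Spruck. Regularity in elliptic free boundary problems I. *J. Analyse Math.*, 34:86–119, 1978.

[16] H. Koch and N. Nadirashvili. Partial analyticity and nodal sets for nonlinear elliptic systems. arXiv:1506.06224, 2015.

[17] S. Łojasiewicz. Sur le problème de la division. *Studia Math.*, 18:87–136, 1959.

[18] P. Malisani. Interior point methods in optimal control. *ESAIM Control Optim. Calc. Var.*, 30, article 59, 2024.

[19] L. Nirenberg. An abstract form of the nonlinear Cauchy–Kowalewski theorem. *J. Differential Geom.*, 6:561–576, 1972.

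[20] T. Nishida. A note on a theorem of Nirenberg. *J. Differential Geom.*, 12:629–633, 1977.

[21] A. Schiela and M. Weiser. Superlinear convergence of the control reduced interior point method for PDE constrained optimization. *Comput. Optim. Appl.*, 39:369–393, 2008.

[22] M. Ulbrich and S. Ulbrich. Primal-dual interior-point methods for PDE-constrained optimization. *Math. Program.*, 117:435–485, 2009.
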